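# A Local Lemma Threshold for Two-dimensional Caching-aided Ultra-Dense Networks with Uncoded Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-dimensional (2D) caching-aided ultra-dense network (UDN) of Cheng, Xu, Zhang and Wu, a server holds $N$ files, cache nodes of size $M$ sit on a $K_1\times K_2$ grid, and a user reads every node within distance $r$. For $\frac{\sqrt2}{2}\le r<1$, some users read only one node. Under uncoded placement these users alone force a load of about $N/M-1$ on a large grid. We ask when the users in the overlaps of the service regions can be served at no further cost. For these radii, with uncoded placement, arbitrary delivery and at least as many files as users, we prove that the optimal load tends to $N/M-1$ as the grid grows if and only if $M/N\ge 1-p_c$. Here $p_c\approx0.1193$ is Shearer's threshold for the Lovász local lemma on the square lattice. Our scheme draws its placement from Shearer's distribution. The matching converse uses submodularity, since the usual acyclic bound cannot locate the threshold. Finally, when $M/N$ lies a small distance $\eta$ below the threshold, the extra load on large grids is positive but smaller than every power of $\eta$.

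## I. Introduction

Caching content near the users moves traffic away from the peak hours, and coding across the users' requests multiplies this benefit. Maddah-Ali and Niesen (MN) [1] showed that $K$ users, each caching $M$ of $N$ files, can be served over a shared link with load $\frac{K-t}{t+1}$ when $t=KM/N$ is an integer. For $N\ge K$ this is optimal under uncoded placement, in which caches store file bits as they are [2], [3]. For fixed $M/N$ the load tends to $N/M-1$.

In a UDN the caches belong to access points, and a user may read several of them. The cyclic multi-access model was introduced in [4]. For that model, [5] recently found the optimal delivery for a standard placement and came within a factor of two of the best uncoded placement. Square access windows on a grid were treated in [6], and delivery algorithms for arbitrary topologies in [7]. When every set of caches of a given size has a user, the MN placement is the best uncoded placement, even if several sizes occur together [8].

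Cheng, Xu, Zhang and Wu [9] proposed a geometric model in which nodes on a grid serve disks of radius $r$. A user then reads between one and four nodes. Their Scheme A applies the MN scheme to each of up to eight classes of users, and their Scheme B compresses the resulting signals. They observe that the class of users who read a single node is served optimally. This leaves open whether the other classes need to cost anything.

We answer this question for uncoded placement, which is the setting of [9]. Let $\frac{\sqrt2}{2}\le r<1$, assume at least as many files as users, and let $p_c$ be the constant of Definition 1. Our contributions are as follows.

- For $M/N\ge1-p_c$, Scheme C serves all users with load $N/M-1$ on every grid. This is within a factor $1+\frac{N}{K_1K_2M}$ of optimal (Theorem 1).
- For $M/N<1-p_c$, every scheme on a sufficiently large grid has load at least $N/M-1+\delta$, where $\delta>0$ depends only on $M/N$ (Theorem 2). The delivery may be nonlinear, and different files may be placed differently.
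- For $M/N=1-p_c-\eta$ with $\eta>0$ small, Scheme D exceeds $N/M-1$ by at most $e^{-c\ln^2\eta}$ on large grids, where $c>0$ is an absolute constant (Theorem 3).

The constant $p_c$ and the distribution behind Scheme C are due to Shearer [10]; see also [11], [12]. Repulsive placements have been used to raise cache hit probabilities, without coded delivery, in [13]. Our converse combines the acyclic bound [2], [14] with submodularity, a known source of stronger index coding bounds [15]. It arrives at a reversed local lemma condition like that of the near-positive dependency graphs of Lu and Székely [16]. To our knowledge, the link between these objects and the optimal caching load is new.

Section II gives the model and the facts about Shearer's threshold that we need. Section III presents Scheme C, Section IV the converse, and Section V Scheme D. Section VI concludes. Some proofs are placed in the appendices.

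*Notation.* Calligraphic letters denote sets, and $[a:b)=\{a,\dots,b-1\}$. We write $\mathcal S+v$ and $\mathcal S-v$ for adding and removing one element. In a graph, $\Gamma(\mathcal A)$ is the set $\mathcal A$ together with its neighbours, $\Gamma(v)=\Gamma(\{v\})$, and $\Gamma^2(v)=\Gamma(\Gamma(v))$. A set is *independent* if it contains no two adjacent vertices. Throughout,
$$K=K_1K_2,\qquad q=1-\frac MN,\qquad \gamma=\frac q{1-q}=\frac NM-1 .$$

## II. The 2D caching-aided UDN system and Shearer's threshold

### A. The 2D Caching-aided UDN System

The nodes are indexed by $\mathcal K=[0:K_1)\times[0:K_2)$, with $K_1,K_2\ge3$ and cyclic wrap-around. Joining nodes at distance one makes $\mathcal K$ a torus graph. As in [9], there is one user for each region cut out by the service disks.

For $\frac{\sqrt2}2<r<1$ there are $U=8K$ users. Those of Types I, II, III and IV read one, two, three and four nodes. For $r=\frac{\sqrt2}2$ only Types I and II occur, and $U=3K$. We use three facts from the classification in [9, Sec. III-A].

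- **(U1)** For each node $k$, exactly one user reads $k$ and nothing else. We call it user $k$.
- **(U2)** For each edge $e=\{v,w\}$, some user reads exactly $v$ and $w$. We call it user $e$.
- **(U3)** Every user not of Type I reads two adjacent nodes.

At $r=1$ there are no Type I users, so our question does not arise.

The server has $N\ge U$ files $W_0,\dots,W_{N-1}$. Each consists of $F$ independent uniform bits, and $F$ may be chosen freely. We assume $0<M<N$ with $M/N$ rational. A scheme has two phases.

- **Placement phase:** each node stores at most $MF$ of the library bits.
- **Delivery phase:** each user $u$ requests a file $W_{d_u}$. The server broadcasts $X$, an arbitrary function of the library and the requests, of at most $RF$ bits. Each user must recover its file from $X$ and the nodes that it reads.

Let $R^*$ be the infimum of the achievable loads $R$. Applying [2], [3] to the Type I users gives
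$$R^*\ge\frac{K-t}{t+1},\qquad t=\frac{KM}N. \tag{1}$$

For a given placement, choose a library bit uniformly at random, and let $\mathcal I$ be the set of nodes that do **not** store it. The memory constraint says that $\Pr(k\in\mathcal I)\ge q$ for every $k$. If the users are listed in some order and $\mathcal C_i$ is the set of nodes read by the first $i$ of them, the *acyclic bound* [2], [14] is
$$R\ge\sum_i\Pr(\mathcal C_i\subseteq\mathcal I). \tag{2}$$

### B. Shearer's Threshold

For a finite set $\mathcal S$ of vertices of a graph, put
$$Z_{\mathcal S}=Z_{\mathcal S}(p)=\sum_{\mathcal A\subseteq\mathcal S\text{ independent}}(-p)^{|\mathcal A|}.$$
Separating the sets that contain $v\in\mathcal S$ gives
$$Z_{\mathcal S}=Z_{\mathcal S-v}-pZ_{\mathcal S\setminus\Gamma(v)}. \tag{3}$$
Hence, if $p\ge0$ and $Z$ is positive on all subsets of $\mathcal T$, then $Z_{\mathcal S}\ge Z_{\mathcal T}$ for $\mathcal S\subseteq\mathcal T$. We call this *monotonicity*.

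For $\mathcal V\subseteq\mathcal T$ we also have
$$\sum_{\mathcal C\subseteq\mathcal V\text{ independent}}p^{|\mathcal C|}Z_{\mathcal T\setminus\Gamma(\mathcal C)}=Z_{\mathcal T\setminus\mathcal V}. \tag{4}$$
Indeed, the left side is the sum of $(-p)^{|\mathcal A|}\sum_{\mathcal C\subseteq\mathcal A\cap\mathcal V}(-1)^{|\mathcal C|}$ over independent $\mathcal A\subseteq\mathcal T$, and the inner sum vanishes unless $\mathcal A\cap\mathcal V=\emptyset$.

**Definition 1 (Shearer's threshold).** For the square lattice $\mathbb Z^2$,
$$p_c=\sup\{p\ge0:\ Z_{\mathcal S}(p)>0\text{ for every finite }\mathcal S\subset\mathbb Z^2\}.$$

This is the critical event probability in the Lovász local lemma with dependency graph $\mathbb Z^2$ [10], [11]. It is known that $\frac{27}{256}\le p_c\le\frac18$ [10], [12]. Numerically, $p_c\approx0.11933888$ [17].

The next two lemmas are proved in Appendix A, by the usual induction on ratios [10], [11].

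**Lemma 1.** Let $\mathcal H$ be a finite set of vertices and let $q\ge0$. Suppose that a positive function $f$ on the subsets of $\mathcal H$ satisfies
$$f(\mathcal S)\le f(\mathcal S-v)-qf(\mathcal S\setminus\Gamma(v))\qquad\text{for all }v\in\mathcal S\subseteq\mathcal H. \tag{5}$$
Then $Z_{\mathcal S}(p)>0$ for all $\mathcal S\subseteq\mathcal H$ and all $0\le p\le q$.

**Lemma 2.** If $0\le p\le p_c$, then $Z_{\mathcal S}(p)>0$ for every finite $\mathcal S\subset\mathbb Z^2$ and for every subset $\mathcal S$ of the torus $\mathcal K$.

## III. Scheme C for the 2D caching-aided UDN system

If the nodes that omit a bit always form an independent set, then by (U3) only the Type I users need the broadcast. The difficulty is to keep the full MN gain for those users. We first give a sufficient condition for this and then show that Shearer's distribution meets it.

### A. From a Random Independent Set to a Scheme

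Let $\nu$ be a probability distribution with rational values on the independent subsets of $\mathcal K$, and let $p\in(0,1)$ be rational. For a node $k$ and an independent set $\mathcal A\subseteq\mathcal K\setminus\Gamma(k)$, put
$$\nu_k(\mathcal A)=\sum_{\mathcal J:\ \mathcal J\setminus\Gamma(k)=\mathcal A}\nu(\mathcal J).$$
Call the pair $(k,\mathcal A)$ *balanced* if $\nu(\mathcal A+k)=p\,\nu_k(\mathcal A)$. The only independent $\mathcal J$ in this sum that contains $k$ is $\mathcal A+k$. So a balanced pair satisfies
$$\nu(\mathcal A+k)=\sum_{\mathcal J:\ k\notin\mathcal J,\ \mathcal J\setminus\Gamma(k)=\mathcal A}\frac p{1-p}\,\nu(\mathcal J). \tag{6}$$

Suppose that for every $k$, the sets $\mathcal A$ with $(k,\mathcal A)$ unbalanced have total $\nu_k$-mass at most $\epsilon$. Choose $F$ so that all the sizes below are integers.

- **The placement phase:** Split each $W_n$ into subfiles $W_{n,\mathcal A}$ of $\nu(\mathcal A)F$ bits. Node $k$ stores everything except the subfiles $W_{n,\mathcal A+k}$ with $(k,\mathcal A)$ balanced. It thus omits at least a fraction $p(1-\epsilon)$ of each file.
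- **The delivery phase:** For each balanced $(k,\mathcal A)$, use (6) to cut $W_{d_k,\mathcal A+k}$ into pieces $P_{k,\mathcal J}$ of $\frac p{1-p}\nu(\mathcal J)F$ bits. For each independent $\mathcal J$, send
$$X_{\mathcal J}=\bigoplus_{k\notin\mathcal J:\ (k,\,\mathcal J\setminus\Gamma(k))\text{ balanced}}P_{k,\mathcal J}.$$

A subfile is omitted only by nodes in its index set, which is independent. Hence every user not of Type I reads the whole library.

The piece $P_{l,\mathcal J}$ belongs to a subfile whose index set lies in $\mathcal J+l$. A user $k\notin\mathcal J$ therefore knows every term of $X_{\mathcal J}$ with $l\ne k$, and it recovers $P_{k,\mathcal J}$. Summing the lengths of the signals gives the following lemma.

**Lemma 3.** Under the above assumption, the load $\frac p{1-p}$ is achievable whenever $q\le p(1-\epsilon)$.

### B. The Scheme Based on Shearer's Distribution

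Let $q\le p_c$. Take $p=q$ and
$$\nu(\mathcal A)=q^{|\mathcal A|}Z_{\mathcal K\setminus\Gamma(\mathcal A)}(q). \tag{7}$$
These numbers are positive by Lemma 2. They sum to one by (4) with $\mathcal V=\mathcal T=\mathcal K$.

Given $(k,\mathcal A)$, let $\mathcal T=\mathcal K\setminus\Gamma(\mathcal A)$. The independent sets $\mathcal J$ with $\mathcal J\setminus\Gamma(k)=\mathcal A$ are the sets $\mathcal A\cup\mathcal C$, where $\mathcal C$ is an independent subset of $\mathcal T\cap\Gamma(k)$. By (4),
$$\nu_k(\mathcal A)=q^{|\mathcal A|}\sum_{\mathcal C}q^{|\mathcal C|}Z_{\mathcal T\setminus\Gamma(\mathcal C)}=q^{|\mathcal A|}Z_{\mathcal T\setminus\Gamma(k)}=\frac{\nu(\mathcal A+k)}q. \tag{8}$$
Every pair is balanced, so Lemma 3 applies with $\epsilon=0$. Together with (1), this proves our first theorem.

**Theorem 1 (Scheme C).** Let $\frac{\sqrt2}2\le r<1$, $K_1,K_2\ge3$, $N\ge U$ and $M/N\ge1-p_c$. Under uncoded placement,
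$$\frac t{t+1}\left(\frac NM-1\right)\le R^*\le\frac NM-1,\qquad t=\frac{K_1K_2M}N .$$

**Example 1.** Let $K_1=K_2=3$, $M/N=9/10$ and $F=9000$. The independent sets of sizes $0,1,2,3$ number $1,9,18,6$. By (7), their subfiles have $2466$, $558$, $81$ and $9$ bits, and their signals have $274$, $62$, $9$ and $1$ bits.

User $k$ obtains $W_{d_k,\{k\}}$ from the signals indexed by the independent sets of neighbours of $k$. These carry $274+4\cdot62+4\cdot9=558$ bits, as required. In total $1000$ bits are sent, so the load is $1/9$. Such a small grid admits a slightly lower load, but Scheme C keeps the value $1/9$ on every grid.

### C. Performance Analyses

For $\frac{\sqrt2}2<r<1$ and $K\to\infty$, the loads given in [9] tend to
$$R_{\rm A}=8\gamma,\qquad R_{\rm B}=\Big(\frac{8N}M-6\Big)q^2+3q^4+4q^5+\sum_{i=1}^7q^i .$$
At $M/N=0.9$ these are $0.889$ and $0.140$, while the optimal load tends to $0.111$.

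A better delivery alone cannot close this gap. In (2), list two adjacent Type I users $v,w$, then user $\{v,w\}$, and then the other Type I users. For the MN placement, the bound tends to $\gamma+q^2$.

## IV. Converse bound below the threshold

### A. Motivation

Scheme C rests on two design choices. No bit is omitted by two adjacent nodes, and whether a node omits a bit is independent of what its non-neighbours do. A general scheme need obey neither rule.

We show that a load close to $\gamma$ forces the first rule, and a one-sided form of the second, to hold approximately. The reason is that the Type I users outside a fixed window already account for almost all of the broadcast. The users inside the window then have almost no room left.

### B. Inequalities Forced by a Small Load

Fix any scheme with load $R$ and a window $\mathcal H\subsetneq\mathcal K$. Put $h=|\mathcal H|$, $K'=K-h$ and
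$$f(\mathcal S)=\Pr(\mathcal I\cap\mathcal S=\emptyset),\qquad \theta=R-\gamma+\frac q{(K'+1)(1-q)^2}.$$

**Lemma 4.** We have $\theta\ge0$, and for all $v\in\mathcal S\subseteq\mathcal H$,
$$f(\mathcal S)\le f(\mathcal S-v)-qf(\mathcal S\setminus\Gamma(v))+2h\left(\theta+\sqrt{\frac\theta{1-q}}\right). \tag{9}$$

*Proof.* Fix distinct requests. For a set $\mathcal P$ of library bits, let $\|\mathcal P\|=|\mathcal P|/F$ and
$$g(\mathcal P)=\tfrac1F\,\mathrm H(X\mid\text{all bits outside }\mathcal P).$$
The function $g$ is nondecreasing, $g(\emptyset)=0$, and $g\le R$. It is also submodular, because $Fg(\mathcal P)$ is the joint entropy of $X$ and the bits outside $\mathcal P$, minus the number of those bits.

Let $\mathcal M_u$ be the set of bits that user $u$ cannot read. Let $\mathcal D_u\subseteq\mathcal M_u$ consist of those in its requested file. If $\mathcal P\subseteq\mathcal M_u$, then $X$ and the bits outside $\mathcal P$ determine the bits in $\mathcal P\cap\mathcal D_u$. The chain rule gives
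$$g(\mathcal P)=\|\mathcal P\cap\mathcal D_u\|+g(\mathcal P\setminus\mathcal D_u)\qquad\text{for }\mathcal P\subseteq\mathcal M_u. \tag{10}$$

*Step 1: the users outside the window.* Order $\mathcal K\setminus\mathcal H$ as $k_1,\dots,k_{K'}$, and let
$$\mathcal Y=\bigcup_i\big(\mathcal D_{k_i}\cap\mathcal M_{k_1}\cap\dots\cap\mathcal M_{k_{i-1}}\big).$$
Applying (10) to users $k_1,k_2,\dots$ in turn gives
$$g(\mathcal P)=\|\mathcal P\|\qquad\text{for all }\mathcal P\subseteq\mathcal Y. \tag{11}$$

Now choose the distinct requests and the order uniformly and independently. Let $j=|\mathcal I\setminus\mathcal H|$. Given $\mathcal I$, each of its $j$ elements outside $\mathcal H$ precedes all of the $K'-j$ other nodes with probability $1/(K'-j+1)$. So the expected number of $i$ with $k_1,\dots,k_i\in\mathcal I$ is
$$\phi=\frac j{K'-j+1}=\frac\beta{1-\beta},\qquad\text{where }\beta=\frac j{K'+1}.$$
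For an event $\mathcal E$ concerning $\mathcal I$, let $\mathcal Y_{\mathcal E}$ be the set of bits of $\mathcal Y$ whose omitting set satisfies $\mathcal E$. Each requested file is uniformly distributed, so $\mathbb E\|\mathcal Y_{\mathcal E}\|=\mathbb E[\phi\,\mathbf 1_{\mathcal E}]$. In particular, (11) gives $\mathbb E\phi\le R$.

We have $\mathbb E\beta\ge q-\frac q{K'+1}$ and
$$\phi-\gamma=\frac{\beta-q}{(1-q)^2}+\frac{(\beta-q)^2}{(1-\beta)(1-q)^2}.$$
The last term therefore has expectation at most $\theta$, and so $\theta\ge0$. When $\beta<q$, that term equals $(1-\beta)(\gamma-\phi)^2$, which is at least $(1-q)(\gamma-\phi)^2$. By the Cauchy–Schwarz inequality,
$$\sigma:=\mathbb E(\gamma-\phi)^+\le\sqrt{\theta/(1-q)}.$$
Put $\tau=R-\gamma+\sigma$. Then $\mathbb E(\phi-\gamma)^+\le\tau\le\theta+\sqrt{\theta/(1-q)}$, and
$$\gamma\Pr(\mathcal E)-\sigma\le\mathbb E\|\mathcal Y_{\mathcal E}\|\le\gamma\Pr(\mathcal E)+\tau. \tag{12}$$

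*Step 2: the room left in the window.* For $w\in\mathcal H$, let $\mathcal N_w=\mathcal M_w\setminus\mathcal D_w$. Since the requests are distinct, $\mathcal N_w$ contains $\mathcal Y\cap\mathcal M_w$. Define
$$s_w=g(\mathcal N_w)-g(\mathcal Y\cap\mathcal M_w)=g(\mathcal N_w)-\|\mathcal Y\cap\mathcal M_w\|.$$
By (10), $g(\mathcal N_w)\le R-\|\mathcal D_w\|$. Using (12), $\Pr(w\in\mathcal I)\ge q$ and $(1+\gamma)q=\gamma$, we get
$$\mathbb Es_w\le R-(1+\gamma)\Pr(w\in\mathcal I)+\sigma\le\tau. \tag{13}$$

*Step 3: adjacent nodes rarely omit the same bit.* Let $e=\{v,w\}$ be an edge in $\mathcal H$, so that $\mathcal M_e=\mathcal M_v\cap\mathcal M_w$. The union $\mathcal N_v\cup\mathcal N_w$ contains $\mathcal Y\cap(\mathcal M_v\cup\mathcal M_w)$. The intersection $\mathcal N_v\cap\mathcal N_w$ contains $\mathcal D_e\cup(\mathcal Y\cap\mathcal M_e)$.

Submodularity, (10) for user $e$, and (11) give
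$$g(\mathcal N_v)+g(\mathcal N_w)\ge\|\mathcal Y\cap(\mathcal M_v\cup\mathcal M_w)\|+\|\mathcal D_e\|+\|\mathcal Y\cap\mathcal M_v\cap\mathcal M_w\|.$$
This says that $\|\mathcal D_e\|\le s_v+s_w$. Taking expectations,
$$\Pr(v,w\in\mathcal I)\le2\tau. \tag{14}$$

*Step 4: omissions are nearly negatively correlated.* Let $\mathcal T\subseteq\mathcal H-v$ and $\mathcal M_{\mathcal T}=\bigcup_{w\in\mathcal T}\mathcal M_w$. By submodularity and monotonicity of $g$, adding $\mathcal N_w$ to a set that contains $\mathcal Y\cap\mathcal M_w$ raises $g$ by at most $s_w$. Hence
$$g\Big(\bigcup_{w\in\mathcal T+v}\mathcal N_w\Big)\le\|\mathcal Y\cap(\mathcal M_{\mathcal T}\cup\mathcal M_v)\|+\sum_{w\in\mathcal T+v}s_w .$$

The union on the left contains $(\mathcal D_v\cap\mathcal M_{\mathcal T})\cup(\mathcal Y\cap\mathcal M_v)$, which is a subset of $\mathcal M_v$. By (10) and (11), the left side is at least $\|\mathcal D_v\cap\mathcal M_{\mathcal T}\|+\|\mathcal Y\cap\mathcal M_v\|$. Therefore
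$$\|\mathcal D_v\cap\mathcal M_{\mathcal T}\|\le\|(\mathcal Y\cap\mathcal M_{\mathcal T})\setminus\mathcal M_v\|+\sum_{w\in\mathcal T+v}s_w .$$

Write $x=\Pr(v\in\mathcal I,\ \mathcal I\cap\mathcal T\ne\emptyset)$. Taking expectations and using (12) and (13), we obtain
$$x\le\gamma\big(1-f(\mathcal T)-x\big)+(|\mathcal T|+2)\tau .$$
Thus $x\le q(1-f(\mathcal T))+(|\mathcal T|+2)\tau$. Since $\Pr(v\in\mathcal I)\ge q$,
$$\Pr(v\in\mathcal I,\ \mathcal I\cap\mathcal T=\emptyset)\ge qf(\mathcal T)-(|\mathcal T|+2)\tau. \tag{15}$$

*Step 5: combining the bounds.* Take $\mathcal T=\mathcal S\setminus\Gamma(v)$, and let $v$ have $m$ neighbours in $\mathcal S$. By (14) and (15),
$$f(\mathcal S-v)-f(\mathcal S)=\Pr\big(v\in\mathcal I,\ \mathcal I\cap(\mathcal S-v)=\emptyset\big)\ge qf(\mathcal T)-(|\mathcal T|+2+2m)\tau .$$
Since $|\mathcal T|+2+2m\le2|\mathcal S|\le2h$, this proves (9). ∎

### C. The Threshold

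Let $q>p_c$. By Definition 1, some finite $\mathcal H_0\subset\mathbb Z^2$ has $Z_{\mathcal H_0}(q)\le0$. Let $\mathcal H$ be a square box that properly contains $\mathcal H_0$. We claim that no function $f:2^{\mathcal H}\to[0,1]$ with $f(\emptyset)=1$ satisfies (5).

Suppose that one does. If $f$ vanishes on some subset of $\mathcal H_0$, choose a minimal such subset $\mathcal T$. It is nonempty and differs from $\mathcal H$, so some $v\in\mathcal H\setminus\mathcal T$ is adjacent to it. Then (5) and minimality give
$$f(\mathcal T+v)\le-qf(\mathcal T\setminus\Gamma(v))<0,$$
which is impossible. So $f$ is positive on all subsets of $\mathcal H_0$. Lemma 1 now gives $Z_{\mathcal H_0}(q)>0$, a contradiction.

The functions $f:2^{\mathcal H}\to[0,1]$ with $f(\emptyset)=1$ form a compact set. Hence there is $\varepsilon>0$, depending only on $q$, such that each of them violates some instance of (5) by at least $\varepsilon$.

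When $K_1$ and $K_2$ exceed the side of the box, $\mathcal H$ is an induced subgraph of the torus. Lemma 4 then gives
$$2h\Big(\theta+\sqrt{\theta/(1-q)}\Big)\ge\varepsilon .$$
So $\theta\ge2\delta$ for some $\delta>0$ that depends only on $q$. For large $K$ the last term in the definition of $\theta$ is below $\delta$. We have proved the following.

**Theorem 2 (Converse).** Let $\frac{\sqrt2}2\le r<1$ and $0<M/N<1-p_c$. There are $\delta>0$ and $K_0$, depending only on $M/N$, such that under uncoded placement
$$R^*\ge\frac NM-1+\delta\qquad\text{whenever }K_1,K_2\ge K_0\text{ and }N\ge U.$$

**Corollary 1.** Fix $\frac{\sqrt2}2\le r<1$ and $M/N\in(0,1)$, and let $K_1,K_2\to\infty$ with $N\ge U$. The optimal load under uncoded placement tends to $N/M-1$ if and only if $M/N\ge1-p_c\approx0.88066$.

**Remark 1 (The acyclic bound misses the threshold).** By Lemma 2 and continuity, there is a rational $q>p_c$ such that $Z(q)$ is positive on all subsets of a $21\times21$ box. Let $K_1$ and $K_2$ be multiples of $21$. Tile the grid by such boxes with a uniformly random shift, and draw $\mathcal I$ independently in each box from that box's version of (7).

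By (4), $\Pr(k\in\mathcal I)=q$ and $\Pr(\mathcal C\subseteq\mathcal I)\le q^{|\mathcal C|}$. The latter bound improves to $q^{|\mathcal C|}/21$ if $\mathcal C$ contains an edge, because the tiling must cut that edge.

Given an order of the users, let $\mathcal C_m$ be the last independent set among the $\mathcal C_i$, with $m=0$ if there is none. The first $m$ users are of Type I, and every later user reads a node outside $\mathcal C_m$. Each node is read by at most $21$ users, so at most $21j$ later indices have $|\mathcal C_i|\le m+j$. The right side of (2) is therefore at most
$$\sum_{i\le m}q^i+\sum_{j\ge1}q^{m+j}=\gamma$$
for every order. So (2) cannot prove Theorem 2.

**Remark 2.** Theorem 2 also holds for schemes with vanishing error probability. On a fixed grid, (10) is used a bounded number of times, and by Fano's inequality it holds up to a vanishing error.

## V. Scheme D just below the threshold

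For $q$ slightly above $p_c$, the weights (7) can be negative on a large grid. We show that this happens only when $\mathcal A$ leaves a large block empty, and we change the weights only in that case.

### A. Modifying Shearer's Distribution

Let $\ell\ge14$ be even, and let $K_1,K_2\ge\ell$. Partition $\mathcal K$ into rectangular blocks by cutting both coordinates into intervals with lengths in $[\ell:2\ell)$. Call a set *porous* if it contains no whole block. Put
$$\eta_\ell=\frac{p_c^{4\ell+1}}{4\ell^2},\qquad\epsilon_\ell=80\left(\frac{10}{11}\right)^{\ell^2/4}.$$

**Lemma 5.** If $p_c\le p\le p_c+\eta_\ell$, then $Z_{\mathcal S}(p)>0$ for every porous $\mathcal S\subseteq\mathcal K$.

The proof is in Appendix B.

Call a node *interior* if it is not in the first or last row or column of its block. Fix an interior node $c_{\mathcal B}$ in each block $\mathcal B$. For $\mathcal S\subseteq\mathcal K$, the set
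$$\mathcal S^\circ=\mathcal S\setminus\{c_{\mathcal B}:\mathcal B\subseteq\mathcal S\}$$
is porous. For rational $p\in[p_c,p_c+\eta_\ell]$ we may therefore define a distribution on the independent sets by
$$\nu(\mathcal A)\ \propto\ p^{|\mathcal A|}Z_{(\mathcal K\setminus\Gamma(\mathcal A))^\circ}(p). \tag{16}$$

Consider a pair $(k,\mathcal A)$ and let $\mathcal T=\mathcal K\setminus\Gamma(\mathcal A)$. Suppose that no block contained in $\mathcal T$ meets $\Gamma^2(k)$. Then $\mathcal T^\circ\cap\Gamma(k)=\mathcal T\cap\Gamma(k)$, and
$$(\mathcal T\setminus\Gamma(\mathcal C))^\circ=\mathcal T^\circ\setminus\Gamma(\mathcal C)\qquad\text{for every }\mathcal C\subseteq\Gamma(k).$$
The computation (8) then holds with $p$ and $\mathcal T^\circ$ in place of $q$ and $\mathcal T$. So the pair is exactly balanced. Appendix C shows that the other pairs are rare.

**Lemma 6.** Under (16), for every $k$, the sets $\mathcal A$ with $(k,\mathcal A)$ unbalanced have total $\nu_k$-mass at most $\epsilon_\ell$.

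### B. The Load of Scheme D

Let $q=p_c+\eta$ with $\eta>0$ small, and let $\ell$ be the largest even integer with $\eta\le\eta_\ell/2$. Then
$$c'\ln(1/\eta)\le\ell\le\ln(1/\eta)$$
for an absolute constant $c'>0$. Take $p=q/(1-\epsilon_\ell)$.

The quantity $\epsilon_\ell$ decays exponentially in $\ell^2$, while $\eta_\ell$ decays only exponentially in $\ell$. For small $\eta$ we thus have $p-q\le\epsilon_\ell\le\eta_\ell/2$, and so $p\le p_c+\eta_\ell$. Lemmas 3 and 6 give the load $\frac p{1-p}\le\gamma+2\epsilon_\ell$. This proves our last theorem.

**Theorem 3 (Scheme D).** There are absolute constants $c,\eta_0>0$ with the following property. If $\frac{\sqrt2}2\le r<1$, $M/N=1-p_c-\eta$ with $0<\eta\le\eta_0$, and $K_1,K_2\ge\ln(1/\eta)$, then under uncoded placement
$$R^*\le\frac NM-1+e^{-c\ln^2\eta}.$$

By Theorems 2 and 3, the cost of the overlap users on large grids is positive as soon as the memory falls below the threshold. Yet it is $O(\eta^m)$ for every $m$ as $\eta\to0$. In this sense the transition has infinite order.

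## VI. Conclusion

We determined when the overlap users of a large 2D caching-aided UDN can be served for free, for $\frac{\sqrt2}2\le r<1$, uncoded placement and $N\ge U$. This is possible exactly when the uncached fraction $1-M/N$ is at most Shearer's threshold for the square lattice. In that range Scheme C is asymptotically optimal. Just outside it, the extra load is positive but smaller than every power of the distance to the threshold. We have not determined the exact load below the threshold, and our converse does not cover coded placement.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We show by induction on $|\mathcal S|$ that $Z_{\mathcal S}>0$ and
$$Z_{\mathcal S}/Z_{\mathcal S-v}\ge f(\mathcal S)/f(\mathcal S-v)\qquad\text{for }v\in\mathcal S.$$
Remove the neighbours of $v$ from $\mathcal S-v$ one at a time and multiply the inductive inequalities. This gives
$$Z_{\mathcal S-v}/Z_{\mathcal S\setminus\Gamma(v)}\ge f(\mathcal S-v)/f(\mathcal S\setminus\Gamma(v)).$$
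By (3) and (5),
$$\frac{Z_{\mathcal S}}{Z_{\mathcal S-v}}=1-p\,\frac{Z_{\mathcal S\setminus\Gamma(v)}}{Z_{\mathcal S-v}}\ge1-q\,\frac{f(\mathcal S\setminus\Gamma(v))}{f(\mathcal S-v)}\ge\frac{f(\mathcal S)}{f(\mathcal S-v)}>0 .\qquad∎$$

*Proof of Lemma 2.* We begin with $\mathbb Z^2$. If $p<p_c$, choose $p'>p$ at which all $Z_{\mathcal S}$ are positive, and apply Lemma 1 to $f(\mathcal S)=Z_{\mathcal S}(p')$.

By continuity, $Z_{\mathcal S}(p_c)\ge0$ for all $\mathcal S$. Suppose that $\mathcal S$ is minimal with $Z_{\mathcal S}(p_c)=0$, and let $v\notin\mathcal S$ be adjacent to it. Then (3) gives $Z_{\mathcal S+v}(p_c)<0$, a contradiction.

For the torus, let $\pi:\mathbb Z^2\to\mathcal K$ be the projection. Let $v\in\mathcal S\subseteq\mathcal K$ and $\pi(\tilde v)=v$. Let $\mathcal T\subset\mathbb Z^2$ be any finite set that contains all points of $\pi^{-1}(\mathcal S)$ within graph distance $|\mathcal S|$ of $\tilde v$. We show by induction on $|\mathcal S|$ that
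$$Z_{\mathcal S}/Z_{\mathcal S-v}\ge Z_{\mathcal T}/Z_{\mathcal T-\tilde v}>0 .$$

Let $w_1,\dots,w_m$ be the neighbours of $v$ in $\mathcal S$, and let $\tilde w_i$ be their lifts adjacent to $\tilde v$. Put
$$\mathcal S_i=\mathcal S\setminus\{v,w_1,\dots,w_{i-1}\},\qquad\mathcal T_i=\mathcal T\setminus\{\tilde v,\tilde w_1,\dots,\tilde w_{i-1}\}.$$
The induction hypothesis applies to $(w_i,\mathcal S_i)$ and $(\tilde w_i,\mathcal T_i)$. Multiplying over $i$ and using monotonicity in $\mathbb Z^2$, we get
$$\frac{Z_{\mathcal S-v}}{Z_{\mathcal S\setminus\Gamma(v)}}\ge\frac{Z_{\mathcal T-\tilde v}}{Z_{\mathcal T_{m+1}}}\ge\frac{Z_{\mathcal T-\tilde v}}{Z_{\mathcal T\setminus\Gamma(\tilde v)}}.$$
Now (3) completes the induction. ∎

## Appendix B. Proof of Lemma 5

We trade the weight of one missing node in each block for extra weight on the others. Such trades are familiar from percolation [18] and from work on Shearer's bound [19].

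Choose a node $o_{\mathcal B}\notin\mathcal S$ in each block $\mathcal B$. For $x\in[0,1]$, give each chosen node the weight $p_v=(1-x)p_c$. Give every other node the weight $p_v=p_c+x(p-p_c)$. Define $Z$ using $\prod_{v\in\mathcal A}(-p_v)$ in place of $(-p)^{|\mathcal A|}$. Then (3) holds with $p_v$, and $\partial Z_{\mathcal K}/\partial p_v=-Z_{\mathcal K\setminus\Gamma(v)}$.

At $x=0$, $Z$ is positive on all sets by Lemma 2. As long as this remains true, monotonicity gives, for adjacent $u$ and $v$,
$$Z_{\mathcal K\setminus\Gamma(u)}\ge Z_{\mathcal K-v}=Z_{\mathcal K}+p_vZ_{\mathcal K\setminus\Gamma(v)}\ge p_vZ_{\mathcal K\setminus\Gamma(v)}.$$

Any $v\in\mathcal B$ is joined to $o_{\mathcal B}$ by a simple path in $\mathcal B$ of length at most $4\ell$. All nodes of this path other than $o_{\mathcal B}$ have weight at least $p_c$. Hence $Z_{\mathcal K\setminus\Gamma(o_{\mathcal B})}\ge p_c^{4\ell}Z_{\mathcal K\setminus\Gamma(v)}$. Since $|\mathcal B|\le4\ell^2$ and $p-p_c\le\eta_\ell$,
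$$\frac{dZ_{\mathcal K}}{dx}=\sum_{\mathcal B}\Big(p_cZ_{\mathcal K\setminus\Gamma(o_{\mathcal B})}-(p-p_c)\sum_{v\in\mathcal B-o_{\mathcal B}}Z_{\mathcal K\setminus\Gamma(v)}\Big)\ge0 .$$

So, as long as positivity lasts, every $Z_{\mathcal T}$ is at least the value of $Z_{\mathcal K}$ at $x=0$. By continuity there is no first $x$ at which some $Z_{\mathcal T}$ vanishes. At $x=1$ every node of $\mathcal S$ has weight $p$, and so $Z_{\mathcal S}(p)>0$. ∎

## Appendix C. Proof of Lemma 6

Draw $\mathcal J$ from $\nu$. If $(k,\mathcal J\setminus\Gamma(k))$ is unbalanced, then by Section V-A some block $\mathcal B$ meets $\Gamma^2(k)$ and is disjoint from $\Gamma(\mathcal J\setminus\Gamma(k))$. This implies
$$\mathcal B\cap\Gamma(\mathcal J)\subseteq\Gamma^2(k). \tag{17}$$
At most four blocks meet $\Gamma^2(k)$. Fix one of them, and let $\mathcal E$ be the family of independent sets $\mathcal J$ that satisfy (17).

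Take the larger chessboard colour class of the interior of $\mathcal B$, and delete the at most $18$ nodes of $\Gamma^2(k)\cup\Gamma(c_{\mathcal B})$. The resulting set $\mathcal L$ is independent, and
$$|\mathcal L|\ge(\ell-2)^2/2-18\ge\ell^2/4 .$$

For $\mathcal J\in\mathcal E$ and $\mathcal C\subseteq\mathcal L$, define $\mathcal J'=\mathcal J\cup\mathcal C$ if $c_{\mathcal B}\in\Gamma(\mathcal J)$, and $\mathcal J'=(\mathcal J\cup\mathcal C)+c_{\mathcal B}$ otherwise. By (17), $\mathcal L$ is disjoint from $\Gamma(\mathcal J)$, so $\mathcal J'$ is independent.

Only interior nodes of $\mathcal B$ have been added. Thus $\Gamma(\mathcal J')$ contains $\Gamma(\mathcal J)$ and agrees with it outside $\mathcal B$. Also $c_{\mathcal B}\in\Gamma(\mathcal J')$. It follows that
$$(\mathcal K\setminus\Gamma(\mathcal J'))^\circ\subseteq(\mathcal K\setminus\Gamma(\mathcal J))^\circ .$$
Subsets of porous sets are porous, so Lemma 5 and monotonicity give $\nu(\mathcal J')\ge p^{1+|\mathcal C|}\nu(\mathcal J)$.

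The map $(\mathcal J,\mathcal C)\mapsto\mathcal J'$ is at most two-to-one, because $\mathcal C=\mathcal J'\cap\mathcal L$. Summing over $\mathcal J$ and $\mathcal C$ yields
$$p(1+p)^{|\mathcal L|}\,\nu(\mathcal E)\le2 .$$
Since $p\ge p_c>1/10$, a union bound over the four blocks gives at most $80(10/11)^{\ell^2/4}=\epsilon_\ell$. ∎
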